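\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\est}{\widehat{\bs{\theta}}}
\newcommand{\err}{\widetilde{\bs{\theta}}}
\newcommand{\Gam}{\bs{\Gamma}}
\newcommand{\hx}{\frac{\partial h_a}{\partial\mb{x}}}
\newcommand{\hth}{\frac{\partial h_a}{\partial\bs{\theta}}}

\title{\textbf{A Direct Proof of Adaptive Safety\\ with Control Barrier Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Taylor and Ames showed that inputs satisfying the constraint of an adaptive
Control Barrier Function (aCBF), paired with a suitable update law, keep a
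control affine system with unknown constant parameters safe. The state must
start strictly inside the safe set, and the adaptive gain must be large enough
relative to the initial parameter error. Their proof passes through a composite
barrier function that contains the unknown parameters. We prove the same
theorem, with the same gain bound and with parameter dependent safe sets,
without constructing such a function. The aCBF constraint is integrated once,
and the result bounds the aCBF below by a perfect square. An example attains
this bound and shows that, for this update law, the gain condition cannot be
weakened in general.
\end{abstract}

\section{Introduction}

A safety guarantee derived from a model is useful only if it survives errors in
that model. Control Barrier Functions (CBFs) \cite{ames} guarantee safety by
constraining the input, but evaluating the constraint requires the dynamics,
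and hence physical parameters that may be poorly known.

Taylor and Ames \cite{taylor} addressed this with adaptive Control Barrier
Functions (aCBFs), modeled on the adaptive Control Lyapunov Functions of
\cite{krstic}. Their main result \cite[Thm.~3]{taylor} states that sufficiently
fast adaptation preserves safety when the initial state is strictly safe and
the initial parameter error is bounded. To prove it, they subtract a quadratic
form in the parameter error from the aCBF and show that this composite function
does not decrease. Later work has kept this method. Composite functions
underlie robust aCBFs \cite{lopez1}, unmatched CBFs \cite{lopez2}, and the
recent designs in \cite{mirtaba,kamaldar}. The analysis in \cite{cohen} does
without one, but it adds a worst-case buffer to the constraint and so concerns
a different statement. Every proof of the original theorem known to us uses the
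composite function.

The contribution of this paper is a shorter proof that works with the aCBF
alone. It rests on one observation: along solutions, the left side of the aCBF
constraint is already the time derivative of an explicit quantity. Integrating
the constraint bounds the aCBF below by a quadratic polynomial in one variable,
and the gain condition says exactly that the discriminant of this polynomial is
not positive.

The ingredients have precedents. Integrating the product of the parameter error
and the update law, in place of building a Lyapunov function, is the classical
device of the hyperstability approach of Popov and Landau \cite{popov,landau};
see \cite{narendra} for a comparison of the two approaches to adaptive
stability. That the correction term in the constraint accounts for the motion
of the estimate goes back to \cite{krstic}, and is pointed out for barrier
functions in \cite{lopez2}. The update law is that of \cite{taylor}. What we
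add is the use of these ideas to shorten the safety proof.

Section~\ref{sec:acbf} recalls the setting and the definition of an aCBF.
Section~\ref{sec:main} states and proves the theorem.
Section~\ref{sec:analysis} compares the proof with the earlier one and gives an
example in which its estimates are exact.

\section{Adaptive Control Barrier Functions}
\label{sec:acbf}

We work in the setting of \cite{taylor}. Let $\mathcal{X}\subset\R^n$,
$\mathcal{U}\subset\R^m$ and $\Theta\subset\R^p$ be the sets of states, inputs
and parameters. The state $\mb{x}$ and the parameter estimate $\est$ obey:
\begin{align}
\dot{\mb{x}} &= \mb{f}(\mb{x})+\mb{F}(\mb{x})\bs{\theta}^\star
               +\mb{g}(\mb{x})\mb{u}, \label{eqn:plant}\\
\dot{\est} &= \Gam\bs{\tau}(\mb{x},\est). \label{eqn:update}
\end{align}
Here $\mb{f}$, $\mb{F}$ and $\mb{g}$ are smooth, $\bs{\theta}^\star\in\Theta$
is constant and unknown, the gain $\Gam\in\R^{p\times p}$ is symmetric and
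positive definite, and the update law $\bs{\tau}$ is required to be locally
Lipschitz. We write $\err=\bs{\theta}^\star-\est$ for the parameter error and
$\|\cdot\|$ for the Euclidean norm. A subscript $0$ denotes a value at time
$0$, and partial derivatives of scalar functions are row vectors.

A \emph{solution} is a locally absolutely continuous curve
$(\mb{x},\est):I\to\mathcal{X}\times\Theta$, where $I=[0,T)$ and
$0<T\le\infty$, that satisfies \eqref{eqn:plant}--\eqref{eqn:update} almost
everywhere for an input $\mb{u}:I\to\mathcal{U}$. This includes all the closed
loop solutions considered in \cite{taylor}.

The safe sets may depend on the parameter. They are described by a continuously
differentiable function $h_a:\mathcal{X}\times\Theta\to\R$:
\begin{equation}
S_{\bs{\theta}}=\{\mb{x}\in\mathcal{X} \mid h_a(\mb{x},\bs{\theta})\ge0\}.
\end{equation}
As in \cite{taylor}, $\mathrm{int}(S_{\bs{\theta}})$ denotes the subset on
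which $h_a(\mb{x},\bs{\theta})>0$.

\begin{definition}[\textit{aCBF} \cite{taylor}]
Let $G$ be a set of symmetric positive definite matrices, and let $\hx$ be
Lipschitz. Consider the constraint:
\begin{equation}
\label{eqn:constraint}
\hx\left(\mb{f}+\mb{F}\left(\bs{\theta}
 -\Gam\Big(\hth\Big)^{\!\top}\right)+\mb{g}\mb{u}\right)\ge0,
\end{equation}
with all functions evaluated at $(\mb{x},\bs{\theta})$. We call $h_a$ an
\emph{adaptive Control Barrier Function} over $G$ if, for all $\mb{x}$,
$\bs{\theta}$ and $\Gam\in G$, the supremum of the left side over
$\mb{u}\in\mathcal{U}$ is nonnegative.
\end{definition}

\begin{definition}[\textit{Admissible Solution}]
A solution is \emph{admissible} if $\mb{u}(t)$ satisfies \eqref{eqn:constraint}
at $(\mb{x}(t),\est(t))$ for almost every $t\in I$.
\end{definition}

\begin{remark}
Forward invariance in \cite[Thm.~3]{taylor} refers to admissible solutions: its
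proof selects the input to satisfy \eqref{eqn:constraint}, as does the
quadratic program based controller given there. For an aCBF, such an input
value exists wherever the supremum is positive or attained, and so everywhere
if $\mathcal{U}$ is compact or equal to $\R^m$. The regularity of any
particular feedback is a separate matter, and we assume none.
\end{remark}

\section{Adaptive Safety by Direct Integration}
\label{sec:main}

We can now state the theorem of Taylor and Ames, with its update law written
out.

\begin{theorem}
\label{thm:main}
Let $h_a$ be an aCBF over $G$. Suppose that $\|\err_0\|\le c$ for some $c>0$,
and that $\mb{x}_0\in\mathrm{int}(S_{\est_0})$, so that
$h_0\triangleq h_a(\mb{x}_0,\est_0)>0$. Let $\Gam\in G$ satisfy:
\begin{equation}
\label{eqn:gain}
\lambda_{\min}(\Gam)\ge\frac{c^2}{2h_0}.
\end{equation}
Then the update law:
\begin{equation}
\label{eqn:tau}
\bs{\tau}(\mb{x},\est)=-\Big(\hx(\mb{x},\est)\,\mb{F}(\mb{x})\Big)^{\!\top}
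\end{equation}
is locally Lipschitz and makes the family $S_{\est}$ forward invariant: every
admissible solution starting at $(\mb{x}_0,\est_0)$ satisfies
$\mb{x}(t)\in S_{\est(t)}$ for all $t\in I$.
\end{theorem}

The idea is to track the accumulated update $\mb{z}=\int\bs{\tau}$. The initial
parameter error lowers $h_a$ at most linearly in $\mb{z}$, while adaptation
raises it quadratically.

\begin{proof}
The law \eqref{eqn:tau} is locally Lipschitz, being the product of a Lipschitz
function and a smooth one. Along an admissible solution, put
$\mb{z}(t)=\int_0^t\bs{\tau}(\mb{x}(s),\est(s))\,ds$, so that
$\err=\err_0-\Gam\mb{z}$ by \eqref{eqn:update}.

Since $\mb{f}+\mb{F}\est+\mb{g}\mb{u}=\dot{\mb{x}}-\mb{F}\err$ and
$\hx\mb{F}=-\bs{\tau}^\top$, and $\Gam$ is symmetric, the constraint
\eqref{eqn:constraint} reads:
\begin{equation}
\label{eqn:exact}
\begin{aligned}
0&\le\hx\dot{\mb{x}}+\hth\Gam\bs{\tau}+\err^\top\bs{\tau}\\
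 &=\dot h_a+(\err_0-\Gam\mb{z})^\top\dot{\mb{z}}
\end{aligned}
\end{equation}
almost everywhere. Integrate from $0$ to $t$, and then use $\|\err_0\|\le c$
and \eqref{eqn:gain}:
\begin{align}
h_a(\mb{x}(t),\est(t))
 &\ge h_0-\err_0^\top\mb{z}+\tfrac12\mb{z}^\top\Gam\mb{z}
   \label{eqn:integrated}\\
 &\ge h_0-c\|\mb{z}\|+\frac{c^2}{4h_0}\|\mb{z}\|^2 \label{eqn:square}\\
 &= h_0\Big(1-\frac{c\|\mb{z}\|}{2h_0}\Big)^2\ge0. \notag\qedhere
\end{align}
\end{proof}

\begin{remark}
The law \eqref{eqn:tau} is the same function that is called Lipschitz
continuous in \cite[Thm.~3]{taylor}. We understand this in the local sense of
assumption (A2) of that paper, since $\mb{F}$ is only assumed smooth.
\end{remark}

\begin{remark}
The proof does not use the standing assumptions $\mb{f}(\mb{0})=\mb{0}$ and
$\mb{F}(\mb{0})=\mb{0}$ of \cite{taylor}. Like the original, it needs no
matching condition on $\mb{F}$ and no bound on the parameter error after time
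$0$.
\end{remark}

\section{Analysis of the Proof}
\label{sec:analysis}

In this section we identify what the proof removes, and check that its
estimates lose nothing. Neither discussion is needed for
Theorem~\ref{thm:main}.

The argument in \cite{taylor} begins by proposing the composite function:
\begin{equation}
\label{eqn:composite}
h=h_a-\tfrac12\err^\top\Gam^{-1}\err.
\end{equation}
It bounds $\Gam^{-1}$ to show that $h$ starts nonnegative. It then
differentiates $h$, adds and subtracts a term to expose
\eqref{eqn:constraint}, and factors the remainder so that \eqref{eqn:tau}
cancels it. Finally it applies the comparison lemma and passes from $h$ back to
$h_a$.

The proof above starts from the constraint instead. There is therefore no
candidate function to propose, no initial condition to verify for it, and no
remainder to cancel. The gain is never inverted: \eqref{eqn:integrated} holds
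for every symmetric $\Gam$, including singular ones, for which
\eqref{eqn:composite} is undefined.

The saving is in the derivation, and the underlying balance is the same. For
invertible $\Gam$, substituting $\mb{z}=\Gam^{-1}(\err_0-\err)$ turns
\eqref{eqn:integrated} into the statement that $h$ is at least its initial
value. Such agreement is to be expected, because \eqref{eqn:integrated} is an
equality whenever the constraint stays active. The remaining estimate
\eqref{eqn:square} can be attained as well.

\begin{proposition}
Let $c,h_0>0$, let $\Gam$ be symmetric and positive definite, and put
$\gamma=\lambda_{\min}(\Gam)$. There are a system \eqref{eqn:plant}, an aCBF
over $\{\Gam\}$, and an admissible solution for the law \eqref{eqn:tau}, with
$\|\err_0\|=c$, along which $\|\mb{z}(t)\|=t$ and:
\begin{equation}
\label{eqn:parabola}
h_a(\mb{x}(t),\est(t))=h_0-ct+\tfrac12\gamma t^2,\qquad t\ge0.
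\end{equation}
This solution remains safe if and only if \eqref{eqn:gain} holds.
\end{proposition}

\begin{proof}
Take $\mb{x}=(y,\mb{w})\in\R\times\R^p$, $\mathcal{U}=\R$, $\Theta=\R^p$, and:
\begin{equation*}
\dot y=u-\mb{w}^\top\bs{\theta}^\star,\qquad \dot{\mb{w}}=\mb{0},\qquad h_a=y.
\end{equation*}
The constraint \eqref{eqn:constraint} is $u\ge\mb{w}^\top\bs{\theta}$. Thus
$h_a$ is an aCBF, and the feedback $u=\mb{w}^\top\est$ gives admissible
solutions. The law \eqref{eqn:tau} is $\bs{\tau}=\mb{w}$. Let $\mb{v}$ be a
unit vector with $\Gam\mb{v}=\gamma\mb{v}$, and start from $y_0=h_0$,
$\mb{w}_0=\mb{v}$ and $\err_0=c\mb{v}$. Then $\mb{z}=t\mb{v}$ and
$\err=(c-\gamma t)\mb{v}$, so $\dot y=-\mb{v}^\top\err=\gamma t-c$. This gives
\eqref{eqn:parabola}, whose minimum is $h_0-c^2/(2\gamma)$, reached at
$t=c/\gamma$.
\end{proof}

The example gives the gain condition a familiar meaning. Until it stops, a
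vehicle that approaches a wall from distance $h_0$ at speed $c$, braking at
rate $\gamma$, is at the distance \eqref{eqn:parabola} from the wall. Condition
\eqref{eqn:gain} says that its stopping distance $c^2/(2\gamma)$ is at most
$h_0$.

\section{Conclusion}

Under the hypotheses of \cite{taylor}, adaptive safety follows by integrating
the aCBF constraint and recognizing a square. The argument needs only the chain
rule, the fundamental theorem of calculus, and elementary bounds on a linear
and a quadratic form. It also identifies the gain bound as a stopping distance
condition, which is sharp for the update law \eqref{eqn:tau}.

\end{document}
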